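# The Price of Confidence for Probabilistic Gradient Estimators: Tight High-Probability Bounds for PAGE-PG and PAGESTORM-PG

Claude

*Autonomous unpublished manuscript*

## Abstract

PAGE-PG discards old gradient errors by random refreshes, and PAGESTORM-PG adds momentum to this mechanism. In expectation, both reach an average squared gradient norm of $\epsilon^2$ with $O(\epsilon^{-3})$ trajectories. We determine their worst-case cost when this accuracy must hold with probability $1-\delta$. We assume a fixed horizon, bounded rewards and log-policy derivatives, constant hyperparameters, and a step size of at most one. For small $\epsilon,\delta$ with $\ell=\log(8/\delta)\le\epsilon^{-2}$, optimally tuned PAGE-PG needs $\Theta(\min\{\epsilon^{-3}\ell,\epsilon^{-4}\})$ trajectories, while optimally tuned PAGESTORM-PG needs $\Theta(\epsilon^{-3}\sqrt\ell)$. We also obtain the tight rate for every ratio of momentum weight to switching probability. Under the usual batch and step-size conditions for PAGE-PG, its lower bound holds even for the best iterate. Finally, letting the mini-batch grow with the gradient estimate reduces the cost of PAGESTORM-PG to $O(\epsilon^{-3}+\epsilon^{-2}\ell)$. This is optimal among all algorithms when $\ell\ge1/\epsilon$.

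## 1 Introduction

Policy gradient methods maximize the expected discounted return

$$J(\theta)=\mathbb E_{\tau\sim p(\cdot\mid\theta)}\sum_{h=0}^{H-1}\gamma^h r_h \tag{1}$$

through updates $\theta_{t+1}=\theta_t+\eta g_t$, where $g_t$ is estimated from sampled trajectories. Since $J$ need not be concave, a run is usually judged by

$$Q=\frac1T\sum_{t=0}^{T-1}\|\nabla J(\theta_t)\|^2. \tag{2}$$

Mehillaj, Kopylov, Mandula and Gasser [1] study two recursive choices of $g_t$. PAGE-PG replaces the estimate by a fresh large-batch average with probability $p$. PAGESTORM-PG also damps the old estimate with a momentum weight $\alpha$. Their bound on $\mathbb EQ$ combines the two mechanisms into one forgetting rate, $\alpha+p(1-\alpha)^2$, and the two algorithms perform similarly in their experiments. They leave lower bounds as future work.

In this work, we show that $p$ and $\alpha$ stop being interchangeable once a single run has to succeed with probability $1-\delta$. Write $\ell=\log(8/\delta)$. Up to constants, the step-size condition $\eta^2\lesssim B(\alpha+p)$ for mini-batch size $B$ becomes

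$$\eta^2\lesssim B\left(\frac{\alpha}{\ell}+\frac{p}{\ell^2}\right). \tag{3}$$

Under the boundedness assumptions of Section 2, we prove that the resulting trajectory counts are tight over all constant hyperparameters with $\eta\le1$. Momentum therefore improves PAGE-PG by an unbounded factor as $\epsilon$ and $\delta$ decrease. We then show that a change to the mini-batch size removes the remaining multiplicative cost of confidence.

Section 2 describes the setting and earlier work, and Section 3 compares the rates. Section 4 explains them and states the theorems. Section 5 concludes, and Appendix A contains the proofs.

## 2 Models and Methods

Fix $K_0\ge6$. We consider all problems with twice differentiable policies in which the horizon, the absolute rewards, $\|\nabla\log\pi_\theta\|$, $\|\nabla^2\log\pi_\theta\|$ and the variance of the importance weights are at most $K_0$. These are the assumptions of [1] with the constants held fixed. The symbols $O,\Omega,\Theta,\lesssim,\asymp$ hide factors that depend only on $K_0$.

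For $\tau\sim p(\cdot\mid\theta')$, the importance-weighted GPOMDP estimator with zero baseline is

$$d^{\theta'}(\theta)=\sum_{h=0}^{H-1}\gamma^hr_h\,\nabla_\theta\frac{p(\tau_h\mid\theta)}{p(\tau_h\mid\theta')},\qquad d(\theta)=d^\theta(\theta),$$

where $\tau_h$ is the trajectory up to step $h$. Its mean is $\nabla J(\theta)$. When $\|\theta-\theta'\|\le1$, the likelihood ratios and their first two derivatives are bounded in terms of $K_0$. Hence there are constants $\Delta,L,\sigma,C$ such that $\sup J-J(\theta_0)\le\Delta$, the function $J$ is $L$-smooth, and almost surely

$$\begin{aligned}
&\|d(\theta)-\nabla J(\theta)\|\le\sigma,\\
&\|d(\theta')-d^{\theta'}(\theta)-\nabla J(\theta')+\nabla J(\theta)\|\le C\|\theta'-\theta\|\quad\text{if }\|\theta'-\theta\|\le1.
\end{aligned}\tag{4}$$

### 2.1 Related Work

1. **Bounds in expectation.** PAGE [2] and STORM [3] were adapted to policy gradients in [1, 4, 5], with complexity $O(\epsilon^{-3})$. Markov's inequality turns this into $O(\epsilon^{-3}\delta^{-3/2})$ for a single run at confidence $1-\delta$.

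2. **Bounds in probability.** SPIDER [6] attains $\epsilon^{-3}$ up to logarithmic factors, using normalized steps. The closest work is that of Luo et al. [7]. They give a high-probability analysis, under sub-Gaussian conditions, of a family of estimators that includes both resets and momentum. We know of no earlier lower bound that determines the confidence dependence of optimally tuned PAGE or STORM.

3. **Lower bounds.** The exponent three is optimal in the oracle models of Arjevani et al. [8] and Paczolay et al. [9]. These bounds do not distinguish PAGE from STORM. Outside those models, Montenegro et al. [10] obtain faster rates by reusing trajectories and covering the parameter space.

4. **Batch sizes that follow the step.** Zhou and Gu [11] and Arjevani et al. [12] scale the number of samples in a recursive correction with the squared step length. Section 2.3 borrows this idea. Our contribution there is the additive dependence on $\ell$.

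### 2.2 PAGE-PG and PAGESTORM-PG

A *tuning* consists of $p,\alpha\in[0,1]$ with $p+\alpha>0$, a step size $0<\eta\le1$, and positive integers $B,N,T$. Time $0$ is a *refresh*, and each later time is independently a refresh with probability $p$. PAGESTORM-PG uses

$$g_t=\begin{cases}\frac1N\sum_{i=1}^N d_i(\theta_t)&\text{at a refresh},\\[1mm]
(1-\alpha)g_{t-1}+\frac1B\sum_{i=1}^B\big[d_i(\theta_t)-(1-\alpha)d_i^{\theta_t}(\theta_{t-1})\big]&\text{otherwise},\end{cases}\tag{5}$$

with new trajectories drawn from $p(\cdot\mid\theta_t)$. As in [1], its cost is the expected number of trajectories,

$$n=N+T\bar B,\qquad \bar B=pN+(1-p)B.$$

We call $\rho=\alpha/(\alpha+p)$ the *momentum share*. PAGE-PG has $\rho=0$ and STORM-PG has $\rho=1$. A tuning is *$(\epsilon,\delta)$-successful* if $\mathbb P(Q>\epsilon^2)\le\delta$ on every problem in the class.

### 2.3 PAGESTORM-PG with a Variable Mini-Batch

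This variant replaces $B$ in the second line of (5) by

$$B_t=\big\lceil B\,(1+N\|g_{t-1}\|^2)\big\rceil. \tag{6}$$

To cap its cost, it halts as soon as $\sum_{j\le t}\|g_j\|^2$ exceeds a preset threshold $U$. We count a halted run as a failure.

## 3 Results

Table 1 lists the worst-case costs under the best tuning.

| Method | Trajectories | At $\ell=1/\epsilon$ |
|---|---|---|
| PAGE-PG | $\Theta(\min\{\epsilon^{-3}\ell,\ \epsilon^{-4}\})$ | $\Theta(\epsilon^{-4})$ |
| PAGESTORM-PG and STORM-PG | $\Theta(\epsilon^{-3}\sqrt\ell)$ | $\Theta(\epsilon^{-7/2})$ |
| PAGESTORM-PG with (6) | $O(\epsilon^{-3}+\epsilon^{-2}\ell)$ | $\Theta(\epsilon^{-3})$ |
| Any algorithm | $\Omega(\epsilon^{-2}\ell)$ | $\Omega(\epsilon^{-3})$ |

Table 1: Cost of ensuring $\mathbb P(Q>\epsilon^2)\le\delta$ in the setting of Section 2, for small $\epsilon,\delta$ with $\ell\le\epsilon^{-2}$.

### Comparison of the algorithms

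Plain GPOMDP ascent is the case $p=1$, and it costs $O(\epsilon^{-4})$ throughout this range. PAGE-PG loses its whole advantage over this baseline at $\ell\asymp1/\epsilon$. PAGESTORM-PG keeps an advantage until $\ell\asymp1/\epsilon^2$.

The gain requires no search over the extra hyperparameter. The optimal order is attained by splitting the default rate $B/(B+N)$ of [1, 2] equally between $\alpha$ and $p$.

## 4 Discussion

Two rare events explain the rates. While the policy climbs a steep part of $J$, the recursive corrections accumulate an error of variance about $\eta/B$. With probability $e^{-O(\ell)}$, the squared error is $\ell$ times larger. The iterate then settles where the estimated gradient vanishes, and stays there until the error is forgotten.

Momentum forgets the error in about $1/\alpha$ iterations. A refresh takes $1/p$ iterations on average, but with probability $e^{-O(\ell)}$ it takes $\ell/p$. The relevant memory is therefore

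$$D=\min\{1/\alpha,\ \ell/p\},\qquad 1/0=\infty. \tag{7}$$

PAGE-PG pays one factor of $\ell$ for the size of the error and another for its duration. Momentum removes the second factor, and the variable mini-batch removes the first.

### 4.1 Convergence Analysis

We first state two lemmas. Lemma 4.1 is a high-probability counterpart of [1, Theorem 4.3], with no $\log T$ factor and no clipping.

**Lemma 4.1.** *Let*

$$\Gamma=\frac{4\Delta}{\eta T}+72\sigma^2\left(\frac\alpha B+\frac1N+\frac{\ell}{BT}+\frac{\ell D}{NT}\right).$$

*If $\eta L\le\frac12$, $2\eta^2T\Gamma\le1$ and $48C^2\eta^2\ell D\le B$, then $\mathbb P(Q>\Gamma)\le\delta$.*

From here on, $\epsilon$ and $\delta$ are smaller than a suitable absolute constant. Lemma 4.2 lists three obstructions. Each comes from a problem with horizon one, one parameter, two actions and at most two states.

**Lemma 4.2.** *Every $(\epsilon,\delta)$-successful tuning satisfies:*

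- *(a) $\eta T\ge1/(32\epsilon^2)$;*
- *(b) $\min\{\alpha+p,\eta\}\lesssim\epsilon^2\bar B$;*
- *(c) if $p\le\frac12$, then $\min\{1,\ell\eta/B\}\cdot\min\{D,T\}\lesssim\epsilon^2T$.*

Together the lemmas give the main theorem.

**Theorem 4.3.** *Let $\ell\le\epsilon^{-2}$. Uniformly in $\rho\in[0,1]$, the least cost of an $(\epsilon,\delta)$-successful tuning with momentum share $\rho$ is*

$$\Theta\left(\min\left\{\epsilon^{-4},\ \epsilon^{-3}\sqrt{\ell\,\min\{\ell,1/\rho\}}\right\}\right).$$

One might hope to rescue PAGE-PG by returning its best iterate. The next theorem rules this out under two conditions. Up to constants, both are needed for [1, Theorem 4.3] to certify accuracy $\epsilon$ for PAGE-PG.

**Theorem 4.4.** *For every $A\ge1$ there are $\kappa_A,K_A>0$ with the following property. Consider a PAGE-PG tuning with $N\ge1/(A\epsilon^2)$, $\eta^2\le ApB$ and cost $n\le\kappa_A\epsilon^{-4}$. On some problem in the class, whose dimension may depend on the tuning,*

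$$\mathbb P\Big(\min_{t<T}\|\nabla J(\theta_t)\|>\epsilon\Big)\ge\exp(-K_A\,\epsilon^3n).$$

Such tunings thus need order $\min\{\epsilon^{-3}\ell,\epsilon^{-4}\}$ trajectories merely to visit an $\epsilon$-stationary policy with probability $1-\delta$.

**Theorem 4.5.** *Let $\ell\le\epsilon^{-2}$. The variant of Section 2.3 can be tuned to be $(\epsilon,\delta)$-successful with $O(\epsilon^{-3}+\epsilon^{-2}\ell)$ trajectories in expectation. Every algorithm with this guarantee needs $\Omega(\epsilon^{-2}\ell)$ trajectories in expectation on some problem in the class.*

## 5 Summary

For constant hyperparameters with $\eta\le1$, we determined the high-probability cost of PAGE-PG, STORM-PG and every mixture of the two, up to constants. Momentum reduces the multiplicative cost of confidence from $\ell$ to $\sqrt\ell$, and a variable mini-batch makes it additive. Our lower bounds for (5) do not cover time-varying schedules. For the best iterate, they cover only PAGE-PG under the conditions of Theorem 4.4. These extensions and the sharp dependence on the horizon remain open.

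## A Convergence proofs

We call the random refresh decisions the *coins*, and a bar over a sampled quantity denotes its batch average. We repeatedly use the Paley–Zygmund inequality: $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ for $Z\ge0$.

### Two martingale facts

Both facts are standard. The proof of the first follows the method of Pinelis [13].

**Fact 1.** *Let $S=\sum_iX_i$ be a finite sum of martingale differences in a Euclidean space, with $\|X_i\|\le b_i$ for predictable $b_i$.*

- *(a) $\mathbb P\big(\|S\|^2>2V\ell,\ \sum b_i^2\le V\big)\le2e^{-\ell}$ for all $V,\ell>0$.*
- *(b) If $\sum b_i^2\le V$ surely and $0\le2\nu V<1$, then for every fixed $x$,*
$$\mathbb Ee^{\nu\|x+S\|^2}\le(1-2\nu V)^{-1/2}\exp\frac{\nu\|x\|^2}{1-2\nu V}.$$

*Proof.* The map $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex. If $X$ is centered and $\|X\|\le b$, then $\|x+X\|^2\le\|x\|^2+b^2+2\langle x,X\rangle$. The inner product is centered and bounded by $b\|x\|$ in absolute value. Convexity gives

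$$\mathbb E\cosh(\lambda\|x+X\|)\le\cosh(\lambda\|x\|)\cosh(\lambda b)\le\cosh(\lambda\|x\|)\,e^{\lambda^2b^2/2}.$$

Iterating, $\mathbb E\big[\cosh(\lambda\|x+S\|)e^{-\lambda^2\sum b_i^2/2}\big]\le\cosh(\lambda\|x\|)$. For (a), take $x=0$ and $\lambda=\sqrt{2\ell/V}$ and apply Markov's inequality. For (b), average over $\lambda\sim\mathcal N(0,2\nu)$. □

**Fact 2.** *Let $X_1,\dots,X_m$ be real martingale differences with $b\le|X_i|\le Kb$. There is $\kappa=\kappa(K)>0$ such that $\mathbb P(\sum X_i\ge\kappa b\sqrt{km})\ge\kappa^k$ for all integers $1\le k\le m$.*

*Proof.* Split the indices into $k$ consecutive blocks, each of length $l\ge m/(2k)$. Given the past, a block sum $S$ is centered and has $\mathbb ES^2\asymp lb^2$. Fact 1(a) gives $\mathbb ES^4\lesssim l^2b^4$. Hölder's inequality then yields $\mathbb ES_+=\frac12\mathbb E|S|\gtrsim b\sqrt l$. By Paley–Zygmund, $S\gtrsim b\sqrt l$ with conditional probability bounded below. All constants depend only on $K$. Multiplying over the blocks proves the claim. □

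### Proof of Lemma 4.1

Put $U=2T\Gamma$ and $e_t=g_t-\nabla J(\theta_t)$. Let $\bar\xi_t$ and $\bar\zeta_t$ be the batch averages of the two centered vectors in (4), taken at $\theta_t$ and at $(\theta',\theta)=(\theta_t,\theta_{t-1})$ respectively. At a refresh $e_t=\bar\xi_t$. Otherwise

$$e_t=(1-\alpha)e_{t-1}+\alpha\bar\xi_t+(1-\alpha)\bar\zeta_t.$$

Let $e^{\rm r},e^{\rm m},e^{\rm c}$ be the parts of $e$ generated by the refresh inputs, the inputs $\alpha\bar\xi_t$, and the inputs $(1-\alpha)\bar\zeta_t$. In $e^{\rm c}$ we drop the input at time $t$ if $\sum_{j<t}\|g_j\|^2>U$. Since $\eta^2U\le1$, (4) applies to every retained input.

An input $x$ at time $k$ produces a sequence, indexed by $t<T$, of squared norm $h_k\|x\|^2$, where

$$h_k=\sum_{t=k}^{T-1}(1-\alpha)^{2(t-k)}\mathbf 1\{\text{no refresh in }(k,t]\}\le1/\alpha.$$

**Momentum inputs.** This part vanishes if $\alpha=0$. Otherwise, apply Fact 1(b) with $V=\alpha^2\sigma^2/B$ and $\nu=B/(4\alpha\sigma^2)$:

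$$\mathbb E\big[e^{\nu\|e^{\rm m}_t\|^2}\mid\text{past}\big]\le\exp\big(\nu(1-\alpha)\|e^{\rm m}_{t-1}\|^2+\alpha/2\big).$$

This also holds at a refresh, where $e^{\rm m}_t=0$. Iterating gives $\mathbb E\exp(\nu\alpha\sum_t\|e^{\rm m}_t\|^2)\le e^{\alpha T/2}$. So, except with probability $e^{-\ell}$,

$$\sum_t\|e^{\rm m}_t\|^2\le\sigma^2(2\alpha T+4\ell)/B. \tag{8}$$

**Refresh inputs.** Condition on the coins. Then $\sum_t\|e_t^{\rm r}\|^2=\sum_kh_k\|\bar\xi_k\|^2$, where $k$ runs over the refresh times and $\sum_kh_k\le T$. Let $h^*$ be the largest of these $h_k$. By Fact 1(b),

$$\mathbb E\Big[\exp\frac{Nh_k\|\bar\xi_k\|^2}{4\sigma^2h^*}\ \Big|\ \text{past}\Big]\le\exp\frac{h_k}{2h^*}.$$

Hence the sum is at most $\sigma^2(2T+4\ell h^*)/N$, except with probability $e^{-\ell}$.

For $p>0$, a union bound over the refreshes gives $\mathbb P(h^*>x)\le(1+pT)e^{-p(x-1)}$. Since $\log(1+pT)\le\sqrt{pT}$, we have $h^*\le(2\ell+\sqrt{pT})/p$ except with probability $e^{-\ell}$. Together with $h^*\le1/\alpha$, this gives $\ell h^*\le3\ell D+T/4$, which also holds for $p=0$. Thus

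$$\sum_t\|e^{\rm r}_t\|^2\le\sigma^2(3T+12\ell D)/N. \tag{9}$$

**Correction inputs.** For $1\le k<T$, put $\omega_k=\|g_{k-1}\|^2\mathbf 1\{\sum_{j<k}\|g_j\|^2\le U\}$, so that $\sum_k\omega_k\le U$. We claim that

$$\sum_kh_k\omega_k\le2DU\quad\text{except with probability }2e^{-\ell}. \tag{10}$$

This is immediate if $D=1/\alpha$. Otherwise let $W_t=\sum_{k\le t}\omega_k\mathbf 1\{\text{no refresh in }(k,t]\}$, so that $\sum_kh_k\omega_k\le\sum_tW_t$. Let $\mathcal F_s$ be the history through time $s$. From time $\max\{k,s\}$ onward, the weight $\omega_k$ survives for an independent geometric time of mean $1/p$. Therefore $\mathbb E[\sum_{t\ge s}W_t\mid\mathcal F_s]\le U/p$.

As in Khas'minskii's lemma, successive conditioning gives

$$\mathbb E\Big(\sum_tW_t\Big)^j\le j!\sum_{t_1\le\dots\le t_j}\mathbb E\,W_{t_1}\cdots W_{t_j}\le j!\,(U/p)^j.$$

So $\mathbb E\exp\big(\frac p{2U}\sum_tW_t\big)\le2$, which proves (10).

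Given the coins, the whole sequence $(e^{\rm c}_t)_{t<T}$ is a sum of vector martingale differences, one for each trajectory. Their squared bounds sum to at most $(C^2\eta^2/B)\sum_kh_k\omega_k$. By Fact 1(a) and (10), except with probability $4e^{-\ell}$,

$$\sum_t\|e^{\rm c}_t\|^2\le4C^2\eta^2\ell DU/B\le U/12. \tag{11}$$

**Conclusion.** Inequalities (8), (9) and (11) hold together with probability at least $1-7e^{-\ell}\ge1-\delta$. Let $t^*$ be the first $t<T$ with $\sum_{j\le t}\|g_j\|^2>U$, or $T-1$ if there is none. No input is dropped up to time $t^*$. Smoothness and $\eta L\le\frac12$ give

$$J(\theta_{t+1})-J(\theta_t)\ge\tfrac\eta2\big(\|\nabla J(\theta_t)\|^2+\tfrac12\|g_t\|^2-\|e_t\|^2\big).$$

Sum this and use $\|e_t\|^2\le3(\|e_t^{\rm r}\|^2+\|e_t^{\rm m}\|^2+\|e_t^{\rm c}\|^2)$:

$$\sum_{t\le t^*}\Big(\|\nabla J(\theta_t)\|^2+\tfrac12\|g_t\|^2\Big)\le\frac{T\Gamma}2+\frac U4=\frac U2.$$

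The threshold is therefore never exceeded. Hence $t^*=T-1$ and $Q\le\Gamma$. □

### The hard problems

Every hard problem has horizon one, a state $s$, actions $a=\pm1$, reward $a$, and policy

$$\pi_\theta(a\mid s)=\tfrac12\big(1+a\,u_s(\theta)\big).$$

Here $u_s$ is a $C^2$ function with $|u_s|\le\frac12$ whose first two derivatives have norm at most one. When we specify $u_s$ on an interval, we extend it subject to these bounds. The score is then at most 2, the log-policy Hessian at most 6, and the importance weights at most 3, so the problem belongs to the class. Moreover,

$$J=\mathbb E_su_s,\qquad d^{\theta'}(\theta)=w\nabla u_s(\theta),\qquad w=\frac1{1+a\,u_s(\theta')},\qquad\mathbb E[w\mid s]=1. \tag{12}$$

If $u_s(\theta')\in[\frac1{32},\frac3{32}]$, then $\frac1{33}\le|w-1|\le\frac18$.

### Proof of Lemma 4.2

**Part (a).** Take one state, $\theta_0=0$ and $u(\theta)=2\epsilon\theta$ on $[0,1/(8\epsilon)]$. While the iterates stay in this interval, $g_t$ is a convex combination of numbers $2\epsilon w\in[0,4\epsilon]$. If $\eta T<1/(32\epsilon^2)$, every iterate therefore has gradient $2\epsilon$ surely.

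**Common setup for (b) and (c).** Let $\mu\le\frac1{100}$ be a small absolute constant and put $c=\mu\eta$. On $[-1,1]$, take

$$u_s(\theta)=u_*+\mu\big(s\theta/8-\theta^2/2\big).$$

In (b), $u_*=0$, the state is a uniform sign and $\theta_0=0$. In (c), $u_*=\frac1{16}$, $s=0$ and $\theta_0=-1$. In both cases $J'(\theta)=-\mu\theta$ and $|w-1|\le\frac18$ on $[-1,1]$.

Let $(\alpha_t,B_t)$ equal $(1,N)$ at a refresh and $(\alpha,B)$ otherwise. Put $v_t=g_t/\mu$ and $y_t=v_t+\theta_t$, with $v_{-1}=y_{-1}=0$. For a trajectory with state $s$ at time $t$, write $\Xi=\alpha_t(s/8-\theta_t)-(1-\alpha_t)cv_{t-1}$. Equations (5) and (12) become

$$\begin{aligned}
\theta_{t+1}&=(1-c)\theta_t+cy_t,\\
v_t&=(1-\alpha_t)(1-c\bar w)v_{t-1}+\alpha_t\overline{w(s/8-\theta_t)},\\
y_t&=(1-\alpha_t)y_{t-1}+\alpha_t\bar s/8+\overline{(w-1)\Xi}.
\end{aligned}\tag{13}$$

As long as the iterates lie in $[-1,1]$,

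$$\begin{aligned}
|y_t|&\le(1-\alpha_t)\big(|y_{t-1}|+\tfrac c8|v_{t-1}|\big)+\tfrac{17}{64}\alpha_t,\\
|v_t|&\le(1-\alpha_t)(1-\tfrac c2)|v_{t-1}|+\tfrac{81}{64}\alpha_t.
\end{aligned}$$

By induction, $|y_t|+|v_t|/4\le1$ and $|\theta_t|\le1$ for all $t$. Thus (13) holds throughout the run.

**Part (b).** Put $\beta=\alpha+p$, and suppose that $\min\{\beta,\eta\}>K\epsilon^2\bar B$, where $K$ is a large constant chosen after $\mu$. By (a), we then have $T\ge8(1/\beta+1/c)$. Until $\mu$ is fixed, implied constants do not depend on it. We first assume that $p=1$ or $(1-p)(T-1)\ge\frac12$.

*Size of the inputs.* The last line of (13) has two inputs, $\xi_t=\alpha_t\bar s/8$ and $\xi_t'=\overline{(w-1)\Xi}$. Given the coins, $\xi_t$ has variance $q_t=\alpha_t^2/(64B_t)$. Put $V=\sum_{t<T}q_t$. On this problem $|w-1|\le\mu$, so

$$\mathbb E\xi_t'^2\lesssim\mu^2\big(\mathbb Eq_t+c^2\mathbb Ev_{t-1}^2\big).$$

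Since $v_t=(1-c)v_{t-1}+(y_t-y_{t-1})$, Young's convolution inequality gives $c^2\sum v_t^2\le\sum(y_t-y_{t-1})^2$. The inputs are centered and $\alpha_t^2+(1-\alpha_t)^2\le1$, so

$$\mathbb E(y_t-y_{t-1})^2\le\mathbb Ey_{t-1}^2-\mathbb Ey_t^2+2\,\mathbb E(\xi_t+\xi_t')^2.$$

Combining these bounds gives $\sum\mathbb E\xi_t'^2\lesssim\mu^2(\mathbb EV+\sum\mathbb E\xi_t'^2)$. For small $\mu$, it follows that

$$\sum_t\mathbb E\xi_t'^2\lesssim\mu^2\,\mathbb EV. \tag{14}$$

*Response to an input.* Let $R_k\ge1$ be the waiting time from $k$ to the next refresh. It is independent of the history through time $k$. A unit input at time $k$ adds

$$\sum_{0\le i<\min\{j,R_k\}}c(1-c)^{j-1-i}(1-\alpha)^i$$

to $\theta_{k+j}$. Let $\mathcal E_k$ be the sum of the squares of these responses over $k+j<T$, and put $\mathcal E=\min\{1/\beta,c/\beta^2\}$. With $R'=\min\{R_k,1/\alpha\}$, Young's inequality gives $\mathcal E_k\le\min\{R',cR'^2\}$. Hence $\mathbb E\mathcal E_k\lesssim\mathcal E$.

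Conversely, let $l=\lceil1/(2\beta)\rceil$. Then $\mathbb P(R_k\ge l)\ge\frac12$, and $(1-\alpha)^i\ge\frac12$ for $i<l$. Suppose $R_k\ge l$ and $k\le T/2$. If $cl\ge1$, the response is $\gtrsim1$ for $l/2\le j\le l$. If $cl<1$, it is $\gtrsim cl$ for $l\le j\le l+1/c$. In both cases $\mathcal E_k\gtrsim\mathcal E$.

*Failure with constant probability.* Let $Y=\sum_{k\le T/2}q_k\mathbf 1\{R_k\ge l\}$, so that $Y\le V$ and $\mathbb EY\gtrsim\mathbb EV$. The variable $V$ is a nonnegative combination of the number of refreshes and the number of other iterations. Each count has variance at most its mean, and either vanishes or has mean at least $\frac12$. So $\mathbb EV^2\lesssim(\mathbb EV)^2$, and Paley–Zygmund gives $Y\gtrsim\mathbb EV$ with constant probability.

Split the vector $(\theta_t)_{t<T}$ as $\vartheta+\vartheta'$ according to the two inputs. Given the coins, $\vartheta$ is a sum of fixed vectors with independent uniform signs. Its mean squared norm is $\sum q_k\mathcal E_k\gtrsim\mathcal EY$, and its fourth moment is at most three times the square of this mean. A second use of Paley–Zygmund gives

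$$\mathbb P\big(\|\vartheta\|^2\ge\kappa\,\mathcal E\,\mathbb EV\big)\ge\kappa$$

for an absolute $\kappa>0$. Meanwhile, orthogonality and (14) give

$$\mathbb E\|\vartheta'\|^2=\sum_k\mathbb E\xi_k'^2\;\mathbb E\mathcal E_k\lesssim\mu^2\mathcal E\,\mathbb EV.$$

Now fix $\mu$ small enough. By Markov's inequality, $Q=\mu^2\|\vartheta+\vartheta'\|^2/T\gtrsim\mathcal E\,\mathbb EV/T$ with probability at least $\kappa/2$. By Cauchy–Schwarz,

$$\frac{\mathbb EV}T\gtrsim\frac pN+\frac{(1-p)\alpha^2}B\ge\frac{(p+(1-p)\alpha)^2}{\bar B}\ge\frac{\beta^2}{4\bar B}.$$

So $Q\gtrsim\min\{\beta,\eta\}/\bar B$ with probability at least $\kappa/2$.

In the remaining case, $0<(1-p)(T-1)<\frac12$, every iteration is a refresh with probability at least $\frac12$. Conditionally on this event, the run has the law of the case $p=1$, and $N\le2\bar B$. The same bound thus holds with probability at least $\kappa/4$. For large $K$ and $\delta<\kappa/4$, this contradicts success.

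**Part (c).** Put $D'=\min\{D,T\}$, and suppose that $\min\{1,\ell\eta/B\}D'>K\epsilon^2T$. Again $K$ is chosen after $\mu$. By (a),

$$\min\{1,\ell\eta/B\}\,\eta D'>K/32. \tag{15}$$

Let $t_1=\lceil1/c\rceil$ and $t_2=\lfloor D'/8\rfloor$. For large $K$, (15) gives $t_2\ge2t_1$ and $\alpha\le1/D'\le10^{-3}c$. Condition on there being no refresh at times $1,\dots,t_2$. This event has probability at least $e^{-2pt_2}\ge e^{-\ell/4}$.

We have $v_0\in[\frac78,\frac98]$, so the second line of (13) gives

$$\begin{aligned}
v_t&\ge\tfrac78(1-2c)^{t_1}-\tfrac98\alpha t_1\ge\tfrac1{10}&&(t\le t_1),\\
|v_t|&\le\tfrac98(1-\tfrac c2)^t+3\alpha/c&&(t\le t_2).
\end{aligned}$$

Since $s=0$, all trajectories at time $t$ share one value $\Xi_t$. These bounds show that $|\Xi_t|\asymp c$ for $1\le t\le t_1$, and that $\sum_{t=1}^{t_2}\Xi_t^2\lesssim c+\alpha^2t_2\lesssim c$. The constants do not depend on $\mu$.

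The process $M_t=(1-\alpha)^{-t}y_t$ is a martingale, and $(1-\alpha)^t\ge\frac78$ for $t\le t_2$. Each of the $Bt_1$ trajectories at times $1,\dots,t_1$ changes it by $\asymp c/B$ in absolute value. Apply Fact 2 in the direction of the sign of $M_0$, with $k=\min\{Bt_1,\lfloor\kappa'\ell\rfloor\}$ for a small absolute $\kappa'$. With probability at least $e^{-\ell/4}$,

$$|M_{t_1}|\ge x,\qquad\text{where } x^2\asymp kc/B\asymp\min\{1,\ell c/B\}.$$

The remaining increments up to time $t_2$ have total variance $O(c/B)$. By Kolmogorov's maximal inequality, they move $M_t$ by more than $x/2$ with probability $O(1/k)$. Since $k\ge\min\{1/\mu,\lfloor\kappa'\ell\rfloor\}$, this is at most $\frac12$ for small $\mu$ and $\delta$. Fix such a $\mu$.

If no such move occurs, $y_t$ keeps one sign and $|y_t|\ge x/4$ on $[t_1,t_2]$. Summing the first line of (13) gives

$$\Big|\sum_{t=t_1}^{t_2-1}\theta_t\Big|\ge\frac{xt_2}8-\frac2c\ge\frac{xt_2}{16},$$

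where the last step uses $x\gtrsim x^2$ and (15). By Cauchy–Schwarz, $Q\gtrsim x^2D'/T$, so $Q>\epsilon^2$ for large $K$. All of this happens with probability at least $\frac12e^{-\ell/2}>\delta$, a contradiction. □

### Proof of the main theorem 4.3

Put $\Phi=\min\{\ell,1/\rho\}$ and $\beta=\alpha+p$. By (7), $\Phi/\beta\le D\le2\Phi/\beta$.

**Upper bound.** Take $N=T=\lceil K\epsilon^{-2}\rceil$ with $K\ge1$.

If $\ell\Phi\le\epsilon^{-2}$, take $B=\lceil\sqrt{\ell\Phi N}\rceil$ and $\beta=B/(B+N)$. Then

$$\ell\le B\le N,\qquad\alpha T\le B,\qquad\ell D\le4B. \tag{16}$$

If $\ell\Phi>\epsilon^{-2}$, take $B=N$ and $\max\{\alpha,p\}=1$, with share $\rho$. The algorithm is then plain GPOMDP ascent. We may analyze it as if $\alpha=1$, and (16) holds again.

In both cases $T\Gamma\le4\Delta/\eta+504\sigma^2$. A sufficiently small constant $\eta$, independent of $K$, therefore meets all the conditions of Lemma 4.1. A sufficiently large $K$ then gives $\Gamma\le\epsilon^2$. Since $\bar B\le2B$, the cost is $O(NB)$, which is the claimed order.

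**Lower bound.** Suppose that a successful tuning has $n\le\kappa\epsilon^{-4}$, for a small constant $\kappa$. Lemma 4.2(a) gives

$$\eta/\bar B\ge\eta T/n\ge\epsilon^2/(32\kappa). \tag{17}$$

For small $\kappa$, part (b) then forces $\beta\lesssim\epsilon^2\bar B\lesssim\kappa\eta$. In particular, $p\le\frac12$, $\bar B\ge B/2$, and

$$D\bar B\gtrsim\Phi\epsilon^{-2}. \tag{18}$$

We now apply part (c). If $D>T$, it gives $\eta/B\lesssim\epsilon^2$, which contradicts (17). If $D\le T$ and $\ell\eta\ge B$, it gives $n\gtrsim\epsilon^{-2}D\bar B\gtrsim\epsilon^{-4}$, which is impossible for small $\kappa$. Hence $T\gtrsim\epsilon^{-2}\ell\eta D/B$. Multiplying this by $T\gtrsim\epsilon^{-2}/\eta$ and using (18),

$$n^2\ge T^2\bar B^2\gtrsim\epsilon^{-4}\,\ell D\bar B\gtrsim\epsilon^{-6}\ell\Phi.\qquad\square$$

### Proof of Theorem 4.4

We build a periodic landscape in which an error acquired on each hill carries the iterate over the top and down to the next long, gentle slope. Constants in this proof may depend on $A$.

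**Scales.** By the example for Lemma 4.2(a), we may assume $\eta T\ge1/(32\epsilon^2)$. Then (17) holds with $\kappa=\kappa_A$. Since $\bar B\ge pN$, it gives $p\lesssim\kappa\eta$, and hence also $\epsilon^2\lesssim\kappa\eta/B$. Put

$$r^2=K_1\sqrt{p/B}.$$

The hypothesis $\eta^2\le ApB$ gives $\eta/B\lesssim r^2/K_1$ and $\eta r/p\lesssim K_1/r$. We choose $K_1$ large and then $\kappa$ small. This makes each of the ratios

$$\frac{\eta}{Br^2},\qquad r,\qquad\frac p\eta,\qquad\frac\epsilon r,\qquad\frac{\epsilon\eta r}p \tag{19}$$

smaller than any prescribed constant.

**The landscape.** Fix $\mu=\frac1{400}$. Let $f$ be a periodic $C^2$ function with $\min f=0$ and $|f''|\le\frac12$. One period consists of the following pieces, on each of which $f'$ is monotone.

| Piece | Length | Slope $f'$ |
|---|---|---|
| plain | $\mu/\epsilon$ | $2\epsilon$ |
| rise | 2 | from $2\epsilon$ to $2\mu$ |
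| shoulder | 2 | from $2\mu$ to $2\epsilon$ |
| turn | 1 | from $2\epsilon$ to $-r$ |
| descent | $\Theta(1/r)$, set by periodicity | $-r$ |
| turn | 1 | from $-r$ to $2\epsilon$ |

On the middle unit interval $I$ of the rise, let $f'$ grow linearly from $\mu/2$ to $3\mu/2$. Note that $0\le f\le11\mu$, and that $|f'|\ge2\epsilon$ outside the turns.

Each turn receives an extra coordinate that keeps the gradient away from zero. Let $\chi_j$ be a smooth unimodal bump that equals one on the $j$-th turn and vanishes at distance one or more from it. Let $\psi$ be a fixed smooth function with bounded derivatives, $|\psi|\le2$, and $\psi(z)=z$ on $[-1,1]$. We use one state, the parameter $\theta=(x,z_1,\dots,z_{2T})$, and

$$u(\theta)=J(\theta)=\tfrac1{16}+f(x)+2\epsilon\sum_{j=1}^{2T}\chi_j(x)\psi(z_j).$$

The bumps have disjoint supports. For small $\epsilon$, this problem belongs to the class and $u\in[\frac1{32},\frac3{32}]$.

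A *cycle* starts at a refresh at which $x$ lies in the first half of a plain, beyond its first unit, and the coordinates $z_j$ of all later turns are zero. Choose $\theta_0$ in this way, number the turns from there, and let the algorithm run indefinitely. Write $g_t^x$ for the $x$-component of $g_t$, and put $e_t=g_t^x-\partial_xJ(\theta_t)$. We bound from below the conditional probability of completing a cycle.

**Stage 1: reaching the hill.** On the plain and the rise, $f'$ is positive and nondecreasing. By (12), a refresh sets $g_t^x=\bar wf'(x_t)$, and any other iteration adds $\bar w(f'(x_t)-f'(x_{t-1}))$. Thus

$$\tfrac78f'(x_t)\le g_t^x\le\tfrac98f'(x_t) \tag{20}$$

holds surely on these two pieces. The iterate first enters $I$ at a bounded stopping time $t_1$, after $\Omega(1/(\eta\epsilon^2))$ iterations.

Since $f$ is bounded, (20) also gives $\eta\sum f'(x_t)^2\lesssim1$ over this stage. The initial error is at most $\epsilon$. Each later iteration increases $e_t^2$ in conditional expectation by at most $O\big((p/N+\eta^2/B)f'(x_t)^2\big)$. Optional stopping gives

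$$\mathbb Ee_{t_1}^2\lesssim\epsilon^2+\frac p{\eta N}+\frac\eta B.$$

By (19) and $1/N\le A\epsilon^2$, we have $|e_{t_1}|\le r$ with probability at least $\frac12$.

**Stage 2: acquiring an error.** Put $\Lambda=\lceil K_2/(\eta r^2)\rceil$ for a large absolute constant $K_2$. We require the first refresh after $t_1$ to occur at a time $t_2$ with

$$\Lambda<t_2-t_1\le\Lambda+\lceil1/p\rceil.$$

This has probability at least $\frac12e^{-2p\Lambda}$. Condition on $t_2$. Between $t_1$ and $t_2$, the error is a martingale, which we reveal one trajectory at a time.

By (20), the next $\lceil1/\eta\rceil$ iterates stay in $I$. Each of their trajectories changes the error by $\asymp\eta/B$ in absolute value. Apply Fact 2 with $k\asymp r^2B/\eta$, which is admissible because $r$ is small. The error reaches $4r$ during these iterations with probability at least $\exp(-O(r^2B/\eta))$. At its first passage it lies in $[4r,5r]$.

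**Stage 3: crossing to the next plain.** Follow the run from that passage until $t_2$, for as long as the error stays in $[3r,6r]$. During this time, $r\le g_t^x\le1$, so $x$ increases.

While $|z_j|\le1$, we have $\partial_{z_j}J=2\epsilon\chi_j(x)$, whose total variation along the run is at most $4\epsilon$. By (12), the $z_j$-component of $g_t$ is then at most $3\epsilon$ in absolute value. The support of $\chi_j$ has length three, so by induction $|z_j|\le9\epsilon/r<1$ while $x$ lies in it.

Consequently, $\partial_{z_j}J=2\epsilon$ in the $j$-th turn, and $|\partial_xJ|\ge2\epsilon-O(\epsilon^2/r)>\epsilon$ outside the turns. Every iterate has gradient norm greater than $\epsilon$.

Each step advances $x$ by at least $\eta r$. For large $K_2$, the iterate therefore passes the first unit of the next plain before $t_2$. On that plain its steps are at most $8\eta r$, so it travels $O(1/r+\eta r/p)$ there. By (19), this is less than $\mu/(2\epsilon)$. A new cycle thus starts at $t_2$.

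It remains to check that the error stays in $[3r,6r]$. The derivative $\partial_xJ$ changes only during steps that meet the rise, the shoulder or a bump, and these have bounded total length. In such a step it changes by $O(x_t-x_{t-1})$, and $x_t-x_{t-1}\le\eta$. The stopped martingale therefore has variance $O(\eta/B)$. By Kolmogorov's inequality and (19), it stays in $[3r,6r]$ with probability at least $\frac12$.

**Conclusion.** Given the past, each cycle is completed with all gradient norms above $\epsilon$ with probability at least

$$\exp\big(-O(1+p\Lambda+r^2B/\eta)\big)\ge\exp\big(-O(\sqrt{pB}/\eta)\big).$$

The first $T$ iterations are covered by $O(\eta\epsilon^2T)$ cycles, and by at most $T$ cycles. The failure probability is thus at least $\exp(-O(\epsilon^2T\sqrt{pB}))$. Finally,

$$n\ge T(pN+B/2)\ge T\sqrt{pNB}\gtrsim T\sqrt{pB}/\epsilon,$$

so the exponent is $O(\epsilon^3n)$. □

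### Proof of Theorem 4.5

**Upper bound.** Take

$$N=T=\lceil K\epsilon^{-2}\rceil,\qquad B=\big\lceil\max\{\sqrt N,\ell\}\big\rceil\le N,\qquad\alpha=p=\frac B{2(B+N)}.$$

Then $\alpha\ge B/(4N)\ge1/(4\sqrt N)$. Define $\Gamma$ as in Lemma 4.1 with $\tilde\sigma^2=\sigma^2+16C^2$ in place of $\sigma^2$, and set $U=2T\Gamma$. Since $\alpha T\le B$, $\ell\le B$ and $\ell D\le4N$, we have $T\Gamma\le4\Delta/\eta+504\tilde\sigma^2$. Choose a constant $\eta$ with $\eta L\le\frac12$ and $\eta^2U\le1$.

In the proof of Lemma 4.1, merge the momentum and correction inputs, and set all inputs to zero after a halt. By (4), (6) and Cauchy–Schwarz, the squared bounds on the merged input at a non-refresh time sum to at most

$$\frac{(\alpha\sigma+C\eta\|g_{t-1}\|)^2}{B_t}\le\frac{\alpha^2\sigma^2+C^2/N}B\le\frac{\alpha^2\tilde\sigma^2}B.$$

So (8) holds for the merged part with $\tilde\sigma$, inequality (9) is unchanged, and (11) is not needed. The last step of that proof shows that, with probability at least $1-\delta$, the run does not halt and $Q\le\Gamma$. For large $K$, we have $\Gamma\le\epsilon^2$. The halting rule bounds the expected cost by

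$$N+pNT+(B+1)T+BNU=O(BN)=O(\epsilon^{-3}+\epsilon^{-2}\ell).$$

**Lower bound.** This is the standard two-point argument. Take $u_s(\theta)=\frac14(\cos\theta+s\sin\theta)$ with $s=\pm1$, and two environments with $\mathbb Es=\pm5\epsilon$. For every $\theta$,

$$J_+'(\theta)^2+J_-'(\theta)^2=\tfrac18\big(\sin^2\theta+25\epsilon^2\cos^2\theta\big)>2\epsilon^2.$$

No sequence of iterates can therefore satisfy $Q\le\epsilon^2$ in both environments. A successful algorithm distinguishes them with both error probabilities at most $\delta$, so the Kullback–Leibler divergence between its two transcript laws is $\Omega(\ell)$. Only the law of $s$ differs, and each trajectory contributes $O(\epsilon^2)$. By the chain rule, the expected number of trajectories is $\Omega(\epsilon^{-2}\ell)$. □
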